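# Random predictors provide implicit ridge regularization even when they are dependent, heavy-tailed, or barely outnumber the samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding many random predictors to a linear model and fitting it by minimum-norm least squares is known to mimic ridge regression. The usual explanation is that the Gram matrix of the added predictors is nearly a multiple of the identity. We show that the effect does not depend on this property. We allow an arbitrary full-rank matrix of added predictors, ask only that its rows come in random order, and bound the distance to a ridge estimator in finite samples. The implicit penalty is a harmonic mean of eigenvalues. The squared relative error is bounded by the largest leverage of the data times a measure of spectral spread, and for balanced data this bound is sharp. When the effective number of parameters is of constant order, we obtain a necessary and sufficient condition for implicit ridge regularization. For $q$ i.i.d. predictors with finite variance and $n\to\infty$ samples, the condition is $q-n\to\infty$. The upper bound also covers predictors that have no mean.

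## 1 Introduction

Let $X$ be an $n\times p$ matrix of predictors and $y\in\mathbb R^n$ a vector of responses. The ridge estimator
$$\hat\beta_\lambda=(X^\top X+\lambda I)^{-1}X^\top y$$
minimizes $\|y-X\beta\|^2+\lambda\|\beta\|^2$. A similar shrinkage can arise without any penalty. Append an $n\times q$ matrix $Z$ of random predictors to $X$, take the interpolating coefficient vector of smallest norm, and keep its first $p$ entries. The result is
$$\hat\beta_Z=X^\top(XX^\top+W)^{-1}y,\qquad W=ZZ^\top .$$

Kobak, Lomond and Sanchez (2020, Theorem 1) proved that $\hat\beta_Z\to\hat\beta_\lambda$ when $n$ is fixed, $q\to\infty$, and $Z$ has i.i.d. centered entries of variance $\lambda/q$. They also proved that the predictions of the whole augmented model converge. Both statements follow from $W\to\lambda I$. Finite-sample work on benign overfitting follows the same route and shows, or assumes, that $W$ is well conditioned (Bartlett et al., 2020; Tsigler and Bartlett, 2023; Lecué and Shang, 2022).

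Here we identify a second mechanism, which needs only that the rows of $Z$ be exchangeable. We prove the following.

1. For any $Z$ of rank $n$ with randomly ordered rows, $\hat\beta_Z$ is within squared relative error $O(hs^2)$ of a ridge estimator, under a mild smallness condition. Here $h$ is the largest leverage of the data and $s$ is the relative spread of the spectrum of $W^{-1}$. The theorem of Kobak et al. is the case $s\to0$. When $h$ is small, $s$ may diverge.
2. For balanced data the rate $hs^2$ cannot be improved. With effective degrees of freedom of constant order, $\hat\beta_Z$ approaches the ridge estimator if and only if no eigenvalue of the centered $W^{-1}$ carries a fixed fraction of its trace.
3. For i.i.d. entries with finite variance and such data, $q-n\to\infty$ is necessary and sufficient, however slow the divergence. The variance that produces penalty $\lambda$ is $\lambda/(q-n)$. Entries of infinite variance also produce a ridge penalty.
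4. The predictions of the whole augmented model require one further condition, which is again necessary and sufficient.

The closest general result we know is due to Du and Patil (2024). They show that weighted and unweighted ridge estimators agree asymptotically along fixed directions, assuming that the weight and data matrices are bounded and infinitesimally free. We assume neither freeness nor bounded spectra, and our bounds hold in norm and at finite $n$.

## 2 Results

### 2.1 A case study with strongly dependent predictors

Let $q=n$, and let $Z$ have ones on and below the diagonal and zeros above it. Then $W_{ij}=\min(i,j)$. The condition number of $W$ is at least $n^2/3$ and its average eigenvalue is $(n+1)/2$. Replacing $W$ by this multiple of the identity would predict a penalty of about $n/2$.

The cost of absorbing a residual $r$ with these predictors is
$$r^\top W^{-1}r=r_1^2+\sum_{i\ge2}(r_i-r_{i-1})^2 .$$
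If $r$ is centered and its entries are in random order, this cost has expectation $(2+1/n)\|r\|^2$. That suggests a penalty of $n/(2n+1)$, smaller by a factor of about $n$.

Theorem 1 confirms the second prediction. In its notation, $\|W^{-1}\|\le4$ gives $s_0\le1$. For centered data with $p$ fixed and leverages $O(1/n)$, the squared relative error is $O_P(1/n)$.

### 2.2 Minimum-norm estimator with shuffled predictors

Throughout, $n\ge4$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[Y]_k=(\mathbb E\|Y\|^k)^{1/k}$. The letters $C,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

Fix $(X,y)$ and any $Z$ of rank $n$. Let $\Pi$ be a uniformly random permutation matrix, write $B^\pi=\Pi^\top B\Pi$, and augment $X$ with $\Pi^\top Z$. By conditioning on $Z$, this covers every random $Z$ that has exchangeable rows and is independent of the data. Minimizing over the coefficients of the added predictors gives
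$$\hat\beta_Z=\arg\min_\beta\ \|\beta\|^2+(y-X\beta)^\top(W^{-1})^\pi(y-X\beta).\tag{1}$$

Put $e_0=\mathbf 1/\sqrt n$, $J=e_0e_0^\top$ and $H=I-J$. For symmetric $B$,
$$\mathbb EB^\pi=\frac{\operatorname{tr}(HB)}{n-1}H+(e_0^\top Be_0)J.\tag{2}$$

**Parameters of the added predictors.** Let $\omega_1\ge\dots\ge\omega_{n-1}$ be the nonzero eigenvalues of $HW^{-1}H$. The implicit penalty and the spread are
$$\lambda=\frac{n-1}{\sum_i\omega_i},\qquad s_0^2=\frac1{n-1}\sum_i(\lambda\omega_i-1)^2 .$$
Two further parameters matter only for uncentered data:
$$\gamma=\lambda\,e_0^\top W^{-1}e_0,\qquad s_1^2=\frac{\lambda\|HW^{-1}e_0\|^2}{e_0^\top W^{-1}e_0}.$$
We set $s^2=s_0^2+s_1^2$. None of these numbers depends on the order of the rows.

**The target estimator.** Let $G=H+\sqrt\gamma J$, $\tilde X=GX$ and $\tilde y=Gy$. This multiplies the column means by $\sqrt\gamma$ and changes nothing else. Let $\tilde\beta_\lambda$ be the ridge estimator for $(\tilde X,\tilde y)$. It equals $\hat\beta_\lambda$ if the data are centered or if $\gamma=1$. Define
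$$A=\tilde X^\top\tilde X+\lambda I,\qquad V=\tilde XA^{-1/2},\qquad r=\tilde y-\tilde X\tilde\beta_\lambda,$$
$$d=\operatorname{tr}VV^\top,\qquad h=\max_i(VV^\top)_{ii}.$$
Thus $d$ is the effective number of degrees of freedom and $h$ is the largest leverage. We have $\|V\|\le1$ and $d\le nh$.

We measure errors in the norm $\|v\|_A^2=v^\top Av$. The quantity $\|\hat\beta_Z-\tilde\beta_\lambda\|_A^2$ is exactly the excess ridge loss of $\hat\beta_Z$.

**An exact identity.** Let $M=\lambda G^{-1}W^{-1}G^{-1}$ and $E=M-I$. The definitions give
$$E=E_0+we_0^\top+e_0w^\top,\qquad E_0=\lambda HW^{-1}H-H,\tag{3}$$
where $w\perp e_0$, $\|w\|=s_1$, $\operatorname{tr}E_0=0$ and $\|E_0\|_F^2=(n-1)s_0^2$. In particular, $\mathbb EE^\pi=0$.

Since $G$ commutes with $\Pi$, the normal equations of (1) are $(\tilde X^\top M^\pi\tilde X+\lambda I)\hat\beta_Z=\tilde X^\top M^\pi\tilde y$. Hence, for any $b\in\mathbb R^p$ with residual $r_b=\tilde y-\tilde Xb$,
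$$(I+V^\top E^\pi V)\,A^{1/2}(\hat\beta_Z-b)=V^\top E^\pi r_b+A^{1/2}(\tilde\beta_\lambda-b).\tag{4}$$

For centered data, $V=HV$ and $r_b=Hr_b$. In that case we may replace $E$ by $E_0$, $M$ by $I+E_0$, and $s$ by $s_0$ in what follows.

### 2.3 Implicit ridge regularization provided by arbitrary shuffled predictors

**Theorem 1.** *Let $(X,y)$ be any data and $Z$ any $n\times q$ matrix of rank $n$.*

*(a) For every $t>0$,*
$$\mathbb P\Big(\|\hat\beta_Z-\tilde\beta_\lambda\|_A^2>t\,hs^2\|r\|^2\Big)\le\frac{64}t+\varepsilon .$$
*One can always take $\varepsilon=64\,dhs^2$. If $h(1+s^2)\log^4n\le c_0$, one can take $\varepsilon=n^{-2}$. If $M\succeq I/2$, one can take $\varepsilon=0$.*

*(b) If $s\sqrt n<1$, then for every order of the rows,*
$$\|\hat\beta_Z-\tilde\beta_\lambda\|_A\le\frac{s\sqrt n}{1-s\sqrt n}\,\|r\| .$$

The proof uses two lemmas. The first controls the right side of (4). The second controls the matrix on the left, and a truncation will let us apply it to badly conditioned $M$.

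**Lemma 2.** *For every $v\in\mathbb R^n$, $\ \mathbb E\|V^\top E^\pi v\|^2\le16\,hs^2\|v\|^2$.*

*Proof.* The symmetric matrices with zero row sums and zero trace form the orthogonal sum of
$$\mathcal D=\{H\operatorname{diag}(a)H:a\perp\mathbf 1\}$$
and the subspace $\mathcal O$ of those with zero diagonal. Under conjugation by permutations, these are the inequivalent, absolutely irreducible representations indexed by $(n-1,1)$ and $(n-2,2)$. Their dimensions are $n-1$ and $n(n-3)/2$ (Diaconis, 1988).

Take centered $u,v$ and put $B=(uv^\top+vu^\top)/2$. With subscripts denoting orthogonal projections, the Schur orthogonality relations give
$$\mathbb E(u^\top E_0^\pi v)^2=\frac{\|(E_0)_{\mathcal D}\|_F^2\|B_{\mathcal D}\|_F^2}{n-1}+\frac{2\|(E_0)_{\mathcal O}\|_F^2\|B_{\mathcal O}\|_F^2}{n(n-3)}.\tag{5}$$
For $a\perp\mathbf 1$ we have $\|H\operatorname{diag}(a)H\|_F^2=(1-2/n)\|a\|^2$ and $\langle B,H\operatorname{diag}(a)H\rangle=\sum_ia_iu_iv_i$. Writing $\circ$ for the entrywise product, we obtain
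$$\|B_{\mathcal D}\|_F^2=\frac n{n-2}\|H(u\circ v)\|^2.\tag{6}$$
Also $\|B\|_F^2=\frac12\|u\|^2\|v\|^2+\frac12(u^\top v)^2$, and the component of $B$ along $H$ has squared norm $(u^\top v)^2/(n-1)$. Therefore
$$\tfrac12\|u\|^2\|v\|^2\le\|B_{\mathcal D}\|_F^2+\|B_{\mathcal O}\|_F^2\le\|u\|^2\|v\|^2.\tag{7}$$
So (5) is at most $s_0^2\big(2\|u\circ v\|^2+6\|u\|^2\|v\|^2/n\big)$.

For general $v$, apply this to $Hv$ and sum over the columns $u$ of $HV$. The rows of $HV$ have squared norm at most $4h$, and $\|HV\|_F^2\le nh$. Thus
$$\mathbb E\|V^\top E_0^\pi v\|^2\le14\,hs_0^2\|v\|^2 .$$

The rest of (3) contributes $V^\top\Pi^\top w\,(e_0^\top v)+V^\top e_0\,(w^\top\Pi v)$. By (2), its $L^2$ norm is at most
$$\frac{s_1}{\sqrt{n-1}}\Big(\|HV\|_F|e_0^\top v|+\|V^\top e_0\|\|Hv\|\Big)\le s_1\sqrt{\frac d{n-1}}\,\|v\|\le s_1\sqrt{2h}\,\|v\|.$$
Finally, $(\sqrt{14}s_0+\sqrt2s_1)^2\le16s^2$. ∎

For the second lemma, write $f=f_{ij}=e_i-e_j$, where $e_1,\dots,e_n$ is the standard basis. The matrix $I-ff^\top$ swaps $i$ and $j$, and
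$$\frac1n\sum_{i,j}f_{ij}f_{ij}^\top=2H.\tag{8}$$
For a function $F(\Pi)$ with values in the symmetric matrices, set
$$\partial_{ij}F=F((I-ff^\top)\Pi)-F(\Pi),\qquad\Gamma(F)=\frac1n\sum_{i,j}(\partial_{ij}F)^2 .$$
The walk that applies each transposition at rate $1/n$ has spectral gap one (Diaconis and Shahshahani, 1981), and its carré du champ is $\Gamma/4$. The moment inequality of Huang and Tropp (2021, Theorem 7.1) therefore gives, for integers $k\ge2$,
$$\big(\mathbb E\operatorname{tr}(F-\mathbb EF)^{2k}\big)^{1/2k}\le Ck\,\big(\mathbb E\operatorname{tr}\Gamma(F)^k\big)^{1/2k}.\tag{9}$$

We record a scalar consequence. Let $B$ have $n$ columns, and let $Q$ have $n$ rows, each of norm at most $R$. Then
$$\big[\,\|BH\Pi Q\|_F\big]_{2k}\le CkR\|B\|_F.\tag{10}$$
Indeed, the second moment is at most $2R^2\|B\|_F^2$ by (2). A swap changes the norm by at most $2R\|Bf\|$, so $\Gamma\le8R^2\|B\|_F^2$ by (8).

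**Lemma 3.** *Let $0\preceq N\preceq\kappa I$ and $\mathbb EN^\pi\preceq I$. Put $F=V^\top N^\pi V$ and $k=\lceil\log n\rceil$. If $\kappa h\log^4n\le c_0$, then $[F-\mathbb EF]_{2k}\le1/12$.*

*Proof.* By restricting to the row space of $V$, we may assume $p\le n$. Then (9) implies
$$[F-\mathbb EF]_{2k}\le Ck\,[\Gamma(F)]_k^{1/2}.$$
Let $U=\Pi V$ have rows $u_i^\top$, and let $F_D=U^\top\operatorname{diag}(N)U$. By (2), $\operatorname{tr}N\le n$ and $e_0^\top Ne_0\le1$. So $\operatorname{diag}(N)$ satisfies the same hypotheses as $N$, and $\mathbb EF,\mathbb EF_D\preceq I$.

With $\delta=u_i-u_j$ and $g=U^\top Nf$,
$$\partial_{ij}F=-\delta g^\top-g\delta^\top+(f^\top Nf)\,\delta\delta^\top .$$
Since $\|\delta\|^2\le4h$,
$$(\partial_{ij}F)^2\preceq3\Big(4h\,gg^\top+\|g\|^2\delta\delta^\top+4h(f^\top Nf)^2\delta\delta^\top\Big).$$

Define $g_i=U^\top HNe_i$ and $\Theta=\kappa h+\max_i\|g_i\|^2/N_{ii}$, where $0/0=0$. Because $\|Ne_i\|^2\le\kappa N_{ii}$, inequality (10) gives $[g_i]_{4k}\le Ck\sqrt{\kappa hN_{ii}}$. Taking the maximum costs a factor $n^{1/2k}\le2$, so
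$$[\Theta]_{2k}\le Ck^2\kappa h .$$

We have $g=g_i-g_j+V^\top e_0\,(e_0^\top Nf)$. Therefore
$$\|g\|^2\le4\Theta(N_{ii}+N_{jj})+2(e_0^\top Nf)^2,\qquad(f^\top Nf)^2\le4\kappa(N_{ii}+N_{jj}).$$
Using (8), $N^2\preceq\kappa N$ and $\delta\delta^\top\preceq2(u_iu_i^\top+u_ju_j^\top)$, we get
$$\frac1n\sum_{i,j}gg^\top\preceq2\kappa F,\qquad\frac1n\sum_{i,j}(e_0^\top Nf)^2\delta\delta^\top\preceq8\kappa hI,$$
$$\frac1n\sum_{i,j}(N_{ii}+N_{jj})\,\delta\delta^\top\preceq4(F_D+I).$$
Together these give $\Gamma(F)\preceq C\Theta\,(F+F_D+I)$.

Let $x=[F-\mathbb EF]_{2k}+[F_D-\mathbb EF_D]_{2k}$. By Cauchy–Schwarz, $[\Gamma(F)]_k\le Ck^2\kappa h(3+x)$. The same argument with $\operatorname{diag}(N)$ in place of $N$ gives this bound for $\Gamma(F_D)$. Hence
$$x\le Ck^2\sqrt{\kappa h}\,\sqrt{3+x},$$
which forces $x\le1/12$ when $c_0$ is small enough. ∎

*Proof of Theorem 1.* Put $T=I+V^\top E^\pi V$. By (4),
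$$A^{1/2}(\hat\beta_Z-\tilde\beta_\lambda)=T^{-1}V^\top E^\pi r .$$
Part (b) follows from $\|E\|\le\sqrt{n-1}\,s_0+s_1\le s\sqrt n$.

For part (a), Lemma 2 and Markov's inequality give the stated bound with $\varepsilon=\mathbb P(T\not\succeq I/2)$. We estimate this probability in three ways.

First, Lemma 2 applied to the columns of $V$ gives
$$\mathbb E\|T-I\|_F^2\le16\,dhs^2,\tag{11}$$
so $\varepsilon\le64\,dhs^2$.

Second, let $\kappa=1+s^2$, and obtain $N$ from $M$ by replacing each eigenvalue $\mu$ with $\min(\mu,\kappa)$. Since $\mu-\mu^2/(4\kappa)\le\min(\mu,\kappa)$,
$$M-\frac{M^2}{4\kappa}\preceq N\preceq M .$$
By (3), $\operatorname{tr}(HM^2)=(n-1)(1+s_0^2)+s_1^2$ and $e_0^\top M^2e_0=1+s_1^2$. So (2) gives $\mathbb E(M^2)^\pi\preceq\kappa I$, and hence $\frac34I\preceq\mathbb EN^\pi\preceq I$. If $\kappa h\log^4n\le c_0$, Lemma 3 shows that, outside an event of probability $3^{-2k}\le n^{-2}$,
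$$T\succeq I-V^\top V+V^\top N^\pi V\succeq I-\tfrac14V^\top V-\tfrac14I\succeq\tfrac12I .$$

Third, $M\succeq I/2$ implies $T\succeq I/2$ for every permutation. ∎

Theorem 1 contains the convergence proved by Kobak et al. In their setting $n$ is fixed and $W\to\lambda_0I$ almost surely. Then $\lambda\to\lambda_0$, $\gamma\to1$ and $s\to0$. Part (b) gives $\hat\beta_Z\to\hat\beta_{\lambda_0}$ almost surely, with no centering and no independence from the data. Their statement about predictions is recovered in Section 2.6.

### 2.4 A necessary and sufficient condition

We now take centered data with $X\ne0$. Call a vector $b$ with $r_b\ne0$ *$L$-balanced* if
$$h\le\frac{Ld}n,\qquad\|r_b\|_\infty^2\le\frac{L\|r_b\|^2}n,\qquad\|H\operatorname{diag}(r_b)V\|_F^2\ge\frac{d\|r_b\|^2}{Ln}.$$
The first two conditions say that no observation dominates. The third says that the contributions of the observations to the gradient of the loss are not nearly identical.

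The following lower bound applies to every balanced $b$. In particular, it applies to balanced ridge estimators with any other penalty.

**Theorem 4.** *Let $L\ge1$, $n\ge8L$, and let $b$ be $L$-balanced and independent of $\Pi$. Suppose that $dhs_0^2\le L$ or that $h\lambda\omega_1\log^4n\le c_0$. Then, for a constant $c_L>0$ depending only on $L$,*
$$\mathbb P\Big(\|\hat\beta_Z-b\|_A^2\ge c_L\,hs_0^2\|r_b\|^2\Big)\ge c_L .$$

*Proof.* Assume $s_0>0$, as otherwise there is nothing to prove. Put $g=V^\top E_0^\pi r_b$ and $\sigma^2=hs_0^2\|r_b\|^2$.

Apply (5) with $v=r_b$, and sum over the columns $u$ of $V$. By (6), (7) and $h\le d/8$,
$$\frac{d\|r_b\|^2}{Ln}\le\sum_u\|B_{\mathcal D}\|_F^2\le2h\|r_b\|^2,\qquad\sum_u\|B_{\mathcal O}\|_F^2\ge\frac{d\|r_b\|^2}4 .$$
It follows that
$$\mathbb E\|g\|^2\ge\frac{s_0^2d\|r_b\|^2}{2Ln}\ge\frac{\sigma^2}{2L^2}.$$

Next we bound the fourth moment. Write $U=\Pi V$, $\rho=\Pi r_b$, $\delta=U^\top f$ and $R=\|r_b\|_\infty$. A swap changes $g$ by
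$$-\delta\,(f^\top E_0\rho)-(U^\top E_0f)(f^\top\rho)+\delta\,(f^\top E_0f)(f^\top\rho).$$
Using $\|\delta\|^2\le4h$, $|f^\top\rho|\le2R$ and (8), we obtain
$$\Gamma(\|g\|)\le C\big(h\|E_0\rho\|^2+R^2\|E_0U\|_F^2+hR^2\|E_0\|_F^2\big).$$
By (10), $[\Gamma(\|g\|)]_2\le ChR^2\|E_0\|_F^2\le CL\sigma^2$. Inequality (9) with $k=2$ and Lemma 2 now give $[g]_4\le C\sqrt L\,\sigma$.

The right side of (4) is $g+g_0$, where $g_0$ is deterministic and $\mathbb Eg=0$. Its second moment is at least $\sigma^2/(2L^2)+\|g_0\|^2$, and its $L^4$ norm is at most $C\sqrt L\sigma+\|g_0\|$. By the Paley–Zygmund inequality, $\|g+g_0\|\ge\sigma/(2L)$ with probability at least some $p_L>0$.

Finally, $\mathbb E\|T-I\|^2\le16L$. This follows from (11) under the first hypothesis, and from Lemma 3 with $N=I+E_0$ under the second. So $\|T\|\le1+\sqrt{32L/p_L}$ outside an event of probability $p_L/2$. The claim follows from $\|\hat\beta_Z-b\|_A\ge\|g+g_0\|/\|T\|$. ∎

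**Corollary 5.** *Consider a sequence of centered problems with $n\to\infty$. Suppose that $1/L\le d\le L$ and that $\hat\beta_\lambda$ is $L$-balanced, for a fixed $L$. Then*
$$\frac{\|\hat\beta_Z-\hat\beta_\lambda\|_A}{\|r\|}\xrightarrow{\ \mathbb P\ }0\quad\Longleftrightarrow\quad\frac{\omega_1}{\sum_i\omega_i}\to0 .$$

*Proof.* Here $h$ is of order $1/n$. Since $s_0^2<n$, we have $dhs_0^2\le L^3$. Theorem 1, together with Theorem 4 applied with $L^3$, shows that convergence is equivalent to $s_0^2/n\to0$. Now
$$\frac{1+s_0^2}{n-1}=\frac{\sum_i\omega_i^2}{(\sum_i\omega_i)^2},$$
and the right side lies between $(\omega_1/\sum_i\omega_i)^2$ and $\omega_1/\sum_i\omega_i$. ∎

### 2.5 Mathematical analysis for independent entries

Let $Z$ have entries $\tau\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. copies of a fixed variable $\xi$ and are independent of the data. Put $m=q-n+1\ge1$. In this section, constants may depend on the law of $\xi$.

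We use two results of Livshyts (2021, Corollary 3 and Theorem 6.1). Both hold for $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. First, an $\ell\times q$ matrix of copies of $\xi$, with $\ell\le q$, satisfies for small $\epsilon>0$
$$\mathbb P\big(\sigma_{\min}<\epsilon(\sqrt{q+1}-\sqrt\ell)\big)\le\big(C\epsilon\log(1/\epsilon)\big)^{q-\ell+1}+e^{-cq}.\tag{12}$$
Second, let $D$ be the squared distance from one row of such an $n\times q$ matrix to the span of the others. If $m<cq$, then
$$\mathbb P(D<\epsilon^2m)\le(C\epsilon)^m+e^{-cq}.\tag{13}$$

**Theorem 6.** *For every $\eta>0$ there is a constant $K$, depending only on $\eta$ and the law of $\xi$, with the following properties.*

*(a) Let $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $q\ge K$. With probability at least $1-\eta$, the matrix $Z$ has rank $n$ and*
$$\frac1K\le\frac\lambda{\tau^2m}\le K,\qquad\frac q{Km}\le1+s_0^2\le1+s^2\le2\lambda\|W^{-1}\|\le\frac{Kq}m .$$
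*Moreover, $\lambda/(\tau^2m)\to1$ in probability whenever $n\to\infty$ and $m\to\infty$.*

*(b) Let $\xi$ be symmetric, with $t^\alpha\,\mathbb P(|\xi|>t)$ bounded away from zero and infinity for $t\ge1$, where $0<\alpha<2$. If $q\ge Kn\log n$, then with probability at least $1-\eta$, the matrix $Z$ has rank $n$ and*
$$1+s^2\le K(\log n)^{2/\alpha-1}.$$

*Proof.* By scaling we may take $\tau=1$. Both $1+s_0^2$ and $s_1^2$ are at most $\lambda\|W^{-1}\|$, directly from their definitions. So $1+s^2\le2\lambda\|W^{-1}\|$.

Let $z_i$ be the rows of $Z$. For $i\ne j$, let $D_{ij}$ be the squared distance from $z_i$ to the span of the rows other than $z_i$ and $z_j$. Some vector $v$ has $v_i=1$, $v_j=0$ and $v^\top Wv=D_{ij}$. By Cauchy–Schwarz, $f_{ij}^\top W^{-1}f_{ij}\ge1/D_{ij}$. By (8),
$$\frac1\lambda\ge\frac1{2n(n-1)}\sum_{i\ne j}\frac1{D_{ij}}.\tag{14}$$

*Part (a), the bounds.* Apply (12) to the first $n-k$ rows for each $0\le k<n$. The failure probabilities sum to at most $\eta/2$ when $\epsilon$ is small and $q$ is large. Outside this event, $Z$ has rank $n$, and Cauchy interlacing bounds the $(k+1)$-th largest eigenvalue of $W^{-1}$ by $K_1q/(m+k)^2$. The same bound holds for $\omega_{k+1}$. In particular,
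$$\|W^{-1}\|\le\frac{K_1q}{m^2},\qquad\sum_i\omega_i\le2K_1q\Big(\frac1m-\frac1{m+n}\Big)\le\frac{2K_1n}m .$$
The second inequality is the lower bound on $\lambda$.

By (14), $\lambda$ is at most twice the average of the $D_{ij}$. Also $\mathbb E[D_{ij}\mathbf 1\{\operatorname{rank}Z=n\}]\le m+1$. After enlarging $K_1$, Markov's inequality gives $\lambda\le K_1m$ outside a further event of probability $\eta/2$. This proves all the upper bounds.

The lower bound on $1+s_0^2$ is trivial if $q>2n$, because then $q/m\le2$. Otherwise let $\ell=\lceil2K_1^2qm/(n-1)\rceil$, which is $O(K_1^2m)$. Then
$$\sum_{i>\ell}\omega_i\le\frac{K_1q}\ell\le\frac{n-1}{2K_1m}\le\frac12\sum_i\omega_i .$$
Cauchy–Schwarz applied to the first $\ell$ eigenvalues gives $1+s_0^2\ge(n-1)/(4\ell)$, as required.

*Part (a), the limit.* We have $\operatorname{tr}W^{-1}=\sum_i1/D_i$, where $D_i$ is the squared distance from $z_i$ to the span of the other rows. When those rows are linearly independent, $D_i=\|Pz_i\|^2$ for a projection $P$ of rank $m$ that is independent of $z_i$.

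Split $\xi=\xi'+\xi''$ into centered parts, with $\xi'$ bounded and $\operatorname{Var}\xi''$ arbitrarily small. Then $\|Pz_i'\|^2$ has mean $m\operatorname{Var}\xi'$ and variance $O(m)$, while $\mathbb E\|Pz_i''\|^2=m\operatorname{Var}\xi''$. Hence $D_i/m\to1$ in probability.

Let $\mathcal G=\{\|W^{-1}\|\le K_1q/m^2\}$. On this event $m/D_i\le K_1q/m$, which is bounded if $m\ge cq$. If $6\le m<cq$, integrating (13) gives
$$\mathbb E\big[(m/D_i)^2\mathbf 1_{\mathcal G}\big]\le C+(K_1q)^2e^{-cq}.$$
So the variables $(m/D_i)\mathbf 1_{\mathcal G}$ are uniformly integrable. By the symmetry between rows,
$$\mathbb E\Big[\Big|\frac mn\operatorname{tr}W^{-1}-1\Big|\mathbf 1_{\mathcal G}\Big]\le\mathbb E\Big[\Big|\frac m{D_1}-1\Big|\mathbf 1_{\mathcal G}\Big]\to0 .$$
On $\mathcal G$, the sum $\sum_i\omega_i$ differs from $\operatorname{tr}W^{-1}$ by at most $K_1q/m^2=o(n/m)$. Since $\eta$ is arbitrary, $\lambda/m\to1$.

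*Part (b).* For large $R$, the tail assumption gives
$$\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le R\}\big]\ge cR^{2-\alpha},\qquad\mathbb P\Big(\sum_{i\le\ell}\xi_i^2>R^2\Big)\le\ell\,\mathbb E\min\Big(\frac{\xi^2}{R^2},1\Big)\le C\ell R^{-\alpha}.$$
By the second estimate and Markov's inequality, with probability at least $1-\eta/2$ half of the rows have $\|z_i\|^2\le K_1q^{2/\alpha}$. Since $D_{ij}\le\|z_i\|^2$, inequality (14) then gives $\lambda\le4K_1q^{2/\alpha}$ whenever $Z$ has rank $n$.

Choose $R$ with $R^\alpha=q/(K_2\log n)$. For the $j$-th column $\zeta_j$ of $Z$, put $Y_j=\zeta_j\zeta_j^\top\mathbf 1\{\|\zeta_j\|\le R\}$. By symmetry, $\mathbb EY_j=\theta I$. If $K/K_2$ is large, then $R^\alpha/n$ is large, and
$$\theta\ge\mathbb E\big[\xi^2\mathbf 1\{\xi^2\le R^2/2\}\big]\;\mathbb P\Big(\sum_{i<n}\xi_i^2\le R^2/2\Big)\ge c'R^{2-\alpha}.$$
The matrix Chernoff inequality (Tropp, 2012), for independent matrices with $0\preceq Y_j\preceq R^2I$, gives
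$$\mathbb P\Big(\sum_jY_j\not\succeq\frac{q\theta}2I\Big)\le n\,e^{-q\theta/(8R^2)}\le n^{1-c'K_2/8}.$$
This is at most $\eta/2$ for large $K_2$. Since $W\succeq\sum_jY_j$, outside this event $Z$ has rank $n$ and $\|W^{-1}\|\le K_3\,q^{-2/\alpha}(\log n)^{2/\alpha-1}$. Multiplying by the bound on $\lambda$ finishes the proof. ∎

We can now let $n$ and $p$ grow, under exactly the moment assumption of Kobak et al.

**Corollary 7.** *Let $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\tau^2=\lambda_0/(q-n)$. Take centered data, compute $A,r,d,h$ at the penalty $\lambda_0$, and suppose $h=O(d/n)$. Put $n_*=\min(n,q-n)$. If*
$$n_*\to\infty\qquad\text{and}\qquad\min(d^2,\,d\log^4n)=o(n_*),$$
*then $\|\hat\beta_Z-\hat\beta_{\lambda_0}\|_A=o_P(\|r\|)$. Both $p$ and $\lambda_0>0$ may depend arbitrarily on $n$.*

*Proof.* By Theorem 6, $\lambda/\lambda_0\to1$. So replacing $\lambda_0$ by $\lambda$ changes $A$, $\|r\|$, $d$ and $h$ by factors $1+o_P(1)$. The same theorem gives $h(1+s^2)=O_P(d/n_*)$. By Theorem 1,
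$$\|\hat\beta_Z-\hat\beta_\lambda\|_A^2=O_P(d/n_*)\,\|r\|^2 .$$
Finally, $\hat\beta_\lambda-\hat\beta_{\lambda_0}=(1-\lambda/\lambda_0)(X^\top X+\lambda I)^{-1}X^\top r$, whose $A$-norm is $o_P(\|r\|)$. ∎

The condition $q-n\to\infty$ cannot be removed for any law of $\xi$ covered by the corollary. If $q-n$ stays bounded while $n\to\infty$, Theorem 6(a) shows that $s_0^2$ is of order $n$. For $d$ of constant order, Theorem 4 then keeps $\hat\beta_Z$ away from every balanced vector with probability bounded below.

Theorem 6(b) covers, for example, Cauchy predictors, for which $s^2=O_P(\log n)$ when $q/(n\log n)\to\infty$. Suppose the data are centered, their least squares leverages are $O(p/n)$, and $p=o(n/\log^5n)$. Theorem 1 then gives squared relative error $O_P(p\log n/n)$, although the added predictors have no mean.

### 2.6 Predictions of the whole augmented model

Let a test point have predictors $x\in\mathbb R^p$ and added predictors $z\in\mathbb R^q$. The fitted coefficients of the added predictors are $Z^\top W^{-1}\Pi(y-X\hat\beta_Z)$. The augmented model therefore predicts
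$$\hat y=x^\top\hat\beta_Z+(W^{-1}Zz)^\top\Pi(y-X\hat\beta_Z).\tag{15}$$
In the setting of Kobak et al., $W^{-1}Zz\to0$ almost surely, and (15) gives their second statement. In general, the relevant vector is $a=HW^{-1}Zz$.

**Proposition 8.** *Consider a sequence of centered problems with $r\ne0$ and $dhs_0^2\to0$. Let $(x,z)$ be independent of $\Pi$, and suppose that $\|r\|_\infty^2\le L\|r\|^2/n$ and $x^\top A^{-1}x\le Ld/n$. Then*
$$\hat y-x^\top\hat\beta_\lambda=o_P\big(\|r\|/\sqrt n\big)\quad\Longleftrightarrow\quad\|a\|\to0 .$$

*Proof.* Let $\Delta=A^{1/2}(\hat\beta_Z-\hat\beta_\lambda)$. Theorem 1 gives $\sqrt d\,\|\Delta\|=o_P(\|r\|)$. By (15),
$$\hat y-x^\top\hat\beta_\lambda=x^\top A^{-1/2}\Delta+a^\top\Pi r-a^\top\Pi V\Delta .$$
The first term is $o_P(\|r\|/\sqrt n)$. By (2), $\mathbb E\|V^\top\Pi^\top a\|^2=d\|a\|^2/(n-1)$, so the third term is $o_P(\|a\|\|r\|/\sqrt n)$.

The middle term has second moment $\|a\|^2\|r\|^2/(n-1)$, which proves sufficiency. By (10), its $L^4$ norm is at most $C\sqrt{L/n}\,\|a\|\|r\|$. By Paley–Zygmund, its absolute value is at least $\|a\|\|r\|/(2\sqrt n)$ with probability bounded below. This proves necessity. ∎

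For i.i.d. centered entries of variance $\tau^2$, we have $\mathbb E(\|a\|^2\mid Z)=\tau^2(n-1)/\lambda$. By Theorem 6, this is asymptotic to $n/(q-n)$ and vanishes only when $q/n\to\infty$. The coefficients of the original predictors, in contrast, become ridge coefficients just past the interpolation threshold.

## 3 Discussion

#### Summary and related work

Random predictors act as a ridge penalty when $hs^2$ is small. This can happen because their Gram matrix is nearly spherical, or because no observation has much leverage. In the second case the added predictors may be dependent, heavy-tailed or badly conditioned.

The first mechanism is the one found by Kobak et al. (2020). It also underlies the junk features model of Zhou et al. (2020) and the risk bounds cited in the Introduction. Richards et al. (2021), Hastie et al. (2022) and Cheng and Montanari (2024) obtain precise risk formulas without a nearly spherical Gram matrix. They need a distributional model for the entire design, whereas our data are arbitrary and fixed.

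The harmonic mean is consistent with the $S$-transform formula of Du and Patil (2024), which reduces to it as $d/n\to0$. Their result also covers $d$ proportional to $n$, where Theorem 1 is informative only for small $s$. What is new here is that exchangeability suffices, together with the sharp finite-sample rate and the converse.

Several of our tools are classical. Second moments of doubly indexed permutation statistics go back to Daniels (1944) and Mantel (1967), and Zou et al. (2026) give scalar tail bounds for them. Expressing $\operatorname{tr}W^{-1}$ through distances and bounding intermediate singular values by interlacing are standard in random matrix theory. The smallest singular value of heavy-tailed matrices is studied in more detail by Han (2024).

#### Combining implicit and explicit penalties

An explicit penalty $\nu>-\sigma_{\min}^2(Z)$ on the augmented model replaces $W$ by $W+\nu I$, and Theorems 1 and 4 apply to that matrix. The total penalty is
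$$\lambda(\nu)=\frac{n-1}{\operatorname{tr}\big(H(W+\nu I)^{-1}\big)},\qquad\lambda'(0)=\frac{\lambda^2\|HW^{-1}\|_F^2}{n-1}\ge1+s_0^2 .$$
So the two penalties do not simply add when $s_0>0$. A small negative explicit penalty removes more implicit shrinkage than its own size.

#### Limitations

Theorem 1(a) requires the order of the added rows to be independent of the data, which need not hold for low-variance directions of an observed design. The lower bound is proved for centered, balanced data. For growing $d$, the upper and lower bounds match only under the side conditions of Theorems 1 and 4. We have not optimized the power of the logarithm.
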